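# SHARP SOBOLEV THRESHOLDS FOR REFINED EULER-LAGRANGE CONDITIONS FOR NONCONVEX DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich's refined Euler-Lagrange conditions are known to be necessary for local minima in $W^{1,q}$. We determine all the spaces $W^{s,q}$, $s\ge1$, $1\le q<\infty$, in which they remain necessary. We consider Bolza problems for bounded differential inclusions with closed endpoint constraints, whose data are Lipschitzian in the state and velocity and Hölder continuous of exponent $\gamma\in(0,1]$ in time. Over this class the conditions are necessary if and only if $s<1+\min\{\gamma,1/q\}$. If the velocity sets admit a Lipschitzian neighborhood retraction, in particular if they are convex, the exact range is $s<1+\gamma$. At $s=1+\gamma$ the refined conditions fail for a scalar problem that is convex in the velocity and has free endpoints, although Clarke's Euler-Lagrange inclusion holds there. Necessity is proved by a discrete approximation on infinitely many grids that satisfies all the constraints exactly in the limit.

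**Key words.** differential inclusions, Euler-Lagrange conditions, intermediate local minima, discrete approximations, fractional Sobolev spaces

**Mathematics Subject Classification.** 49K21, 49J52, 49M25, 46E35

## 1. Introduction

We study the following problem (P): minimize

$$(1.1)\qquad J[x]:=\varphi(x(0),x(1))+\int_0^1 f(x(t),\dot x(t),t)\,dt$$

over absolutely continuous functions (arcs) $x:[0,1]\to\mathbf R^n$ such that

$$(1.2)\qquad \dot x(t)\in F(x(t),t)\quad\text{a.e. } t\in[0,1],$$

$$(1.3)\qquad e[x]:=(x(0),x(1))\in\Omega .$$

Solutions of (1.2) are called *trajectories*, and those satisfying (1.3) are *feasible*. The closed set $\Omega$ may incorporate equality and inequality constraints.

A feasible arc $\bar x$ satisfies the *refined Euler-Lagrange conditions* if there are a number $\lambda\ge0$ and an arc $p$, not both zero, such that

$$(1.4)\qquad \dot p(t)\in\mathrm{co}\{u\mid (u,p(t))\in\lambda\partial f(\bar x(t),\dot{\bar x}(t),t)+N((\bar x(t),\dot{\bar x}(t));\mathrm{gph}F(\cdot,t))\}\quad\text{a.e.},$$

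$$(1.5)\qquad (p(0),-p(1))\in\lambda\partial\varphi(e[\bar x])+N(e[\bar x];\Omega).$$

Here $\partial$ and $N$ are the limiting subdifferential and normal cone. Inclusion (1.4) convexifies in one variable only. It therefore sharpens Clarke's inclusion [4, 5]

$$(1.6)\qquad (\dot p(t),p(t))\in\lambda\partial_C f(\bar x(t),\dot{\bar x}(t),t)+N_C((\bar x(t),\dot{\bar x}(t));\mathrm{gph}F(\cdot,t))\quad\text{a.e.},$$

which uses the closed convex hulls $\partial_C$ and $N_C$ of these objects.

In [12], Mordukhovich introduced *intermediate local minima*, that is, local minima in $W^{1,q}$. He proved (1.4), (1.5) for them under a relaxation assumption, and for strong minima of Mayer problems without that assumption. Ioffe and Rockafellar [11], Ioffe [10], and Vinter and Zheng [19] removed relaxation, allowed measurable dependence on time, and added the Weierstrass condition. Clarke's stratified conditions [6] give (1.4), (1.5) also for weak local minima, that is, in $W^{1,\infty}$. To our knowledge, this is the finest topology in which the refined conditions have been established.

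The choice of topology is known to matter. Intermediate minima need not be strong [18], and the Hamiltonian inclusion for nonconvex velocity sets holds for strong minima but can fail for intermediate ones [17]. In smooth settings, Brezis and Nirenberg [3] compared $C^1$ and $H^1$ local minima, Grasse and Sussmann [9] studied controllability by regular controls, and Beauchard and Marbach [2] found Sobolev thresholds for quadratic obstructions to controllability.

We ask how far the neighborhood in the definition of an intermediate minimum can be shrunk. For the classical Euler equation there is no limit, since it follows from the variations $\bar x+\alpha y$ with polynomial $y$. The same is true of (1.6) when the differential inclusion is inactive. For the refined conditions there is a limit, and we locate it on the Sobolev scale.

Let $F$ be bounded, and let the data be Lipschitzian in $(x,v)$ and $\gamma$-Hölder in $t$. Autonomous problems have $\gamma=1$. Let $\bar x\in W^{s,q}$ be a local minimum in the norm of that space, where $1\le q<\infty$. Our results are as follows.

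1. Conditions (1.4), (1.5) hold if $s<1+\min\{\gamma,1/q\}$. They hold for all $s<1+\gamma$ if $F$ is convex-valued or, more generally, admits a Lipschitzian neighborhood retraction. We need no convexity of $f$, relaxation stability, calmness, or further regularity of $\bar x$. The same ranges apply to boundary trajectories. We do not assert a Weierstrass condition; for $(s-1)q>1$ it is already ruled out by classical smooth weak minima.

2. Both ranges are exact, and the critical values are excluded. At $s=1+\gamma$ we construct a scalar problem with $F=[-1,1]$, with $f$ convex in $v$, and with free endpoints. Its strict local minimum satisfies Clarke's Euler-Lagrange conditions, but neither the refined conditions nor the Hamiltonian ones. At $s=1+1/q$ a two-valued piecewise linear inclusion gives a counterexample.

3. For $1<s<1+\gamma$, the refined conditions do not follow from first order stationarity in $W^{s,q}$. The reference arc of our scalar example is Fréchet stationary in all these spaces, and yet it violates the conditions.

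The last fact indicates why applying a variational principle in $W^{s,q}$ does not suffice. We use a constructive argument instead. If the refined conditions fail, a constraint error of size $r$ can be removed by a measurable change of velocity of uniform size $O(r)$. We discretize this change, which creates a smaller error, and repeat on finer grids. Alternating correction and regularization is an idea from the Nash-Moser method [13]. The difficulty here is that averaging a velocity destroys both the nonconvex inclusion and the value of the nonconvex cost. We therefore average only near the jumps, and later corrections ignore the small sets where averaging has occurred.

Section 2 defines local minima of higher order. Section 3 provides the uniform corrections, and Section 4 contains the discrete approximation. The necessary conditions are derived in Section 5 and the counterexamples in Section 6.

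Throughout, $B$ is the closed unit ball, $\|\cdot\|_q$ is the norm of $L^q[0,1]$, and $a^+=\max\{a,0\}$. Subdifferentials are taken with $t$ fixed. The letter $C$ denotes constants that may change from line to line.

## 2. Local Minima of Higher Order

For $0<\sigma<1$ and $1\le q<\infty$ put

$$[v]_{\sigma,q}:=\Big(\int_0^1\!\!\int_0^1\frac{|v(t)-v(t')|^q}{|t-t'|^{1+\sigma q}}\,dt\,dt'\Big)^{1/q},\qquad [v]_{1,q}:=\|\dot v\|_q .$$

We use the norms

$$\|x\|_{1,q}:=|x(0)|+\|\dot x\|_q,\qquad \|x\|_{1+\sigma,q}:=\|x\|_{1,q}+[\dot x]_{\sigma,q}\quad(0<\sigma\le1),$$

the first one also for $q=\infty$. About the spaces with $s>2$ we need only that they contain the polynomials and that $W^{s',q}$ embeds continuously in $W^{s,q}$ for $s'\ge s$; see [7].

Let $I_1,\dots,I_k$ be the cells of the uniform grid of step $1/k$, and let $v_{I_i}$ be the mean of $v$ over $I_i$. Then

$$(2.1)\qquad \sum_{i=1}^k\int_{I_i}|v-v_{I_i}|\,dt\le k\sum_{i=1}^k\int_{I_i}\!\int_{I_i}|v(t)-v(t')|\,dt\,dt'\le k^{-\sigma}[v]_{\sigma,q}.$$

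For $\sigma<1$ the last step is Hölder's inequality. For $\sigma=1$ it follows from $|v(t)-v(t')|\le\int_{I_i}|\dot v|$.

2.1. DEFINITION. A feasible arc $\bar x\in W^{s,q}$ is a *local minimum of order $s$ and rank $q$* for (P) if there is $\varepsilon>0$ such that $J[\bar x]\le J[x]$ for every feasible $x\in W^{s,q}$ with $\|x-\bar x\|_{s,q}<\varepsilon$.

Order one gives the intermediate local minima of [12]. For a smooth arc, the requirement becomes weaker as $s$ increases.

Fix $\gamma\in(0,1]$. We impose the following hypotheses, with constants $l,m\ge1$.

(H1) The sets $F(x,t)\subset mB$ are nonempty and compact, and their Hausdorff distance satisfies
$$\mathrm{haus}(F(x,t),F(x',t'))\le l(|x-x'|+|t-t'|^\gamma).$$

(H2) The set $\Omega$ is closed, $\varphi$ is Lipschitzian with constant $l$, and
$$(2.2)\qquad |f(x,v,t)-f(x',v',t')|\le l(|x-x'|+|v-v'|+|t-t'|^\gamma).$$

The next hypothesis is used only where stated.

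(H3) There are $\rho>0$ and a mapping $\pi:\mathbf R^n\times\mathbf R^n\times[0,1]\to\mathbf R^n$, satisfying (2.2) in place of $f$, such that
$$\pi(x,v,t)=v\ \text{ if } v\in F(x,t),\qquad \pi(x,v,t)\in F(x,t)\ \text{ if }\mathrm{dist}(v,F(x,t))\le\rho .$$

It is enough to assume these hypotheses for $x$ in a tube around $\bar x$, with $|v|\le m+1$ in the case of $f$. Indeed, the data can then be extended by projecting $x-\bar x(t)$ and $v$ onto balls.

For convex-valued $F$, (H3) follows from (H1) after $l$ is increased. One takes for $\pi(x,v,t)$ the Steiner point of $F(x,t)\cap(v+2\,\mathrm{dist}(v,F(x,t))B)$. This point is a Lipschitzian function of $v$ and of the convex compact set $F(x,t)$; see [1, Section 9.4].

Many nonconvex mappings also satisfy (H3). Let $g$ be bounded and have the regularity in (2.2). One example is $F(x,t)=g(x,t)+Q$, where $Q$ is a finite set or a compact smooth manifold. Another is $F(x,t)=\{(u,g(x,u,t))\mid u\in Q\}$, where $Q$ is convex and compact. In both cases $\pi$ is built from the projection onto $Q$.

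The following example shows that Definition 2.1 cannot be reduced to the notions treated in [6, 10, 12, 19].

2.2. *Example.* Fix $0<\sigma<1$. Let $n=2$, $F=[-1,1]\times\{0\}$, $\varphi=0$, $\Omega=\mathbf R^4$, and, near $x=0$,
$$f(x,v)=|x_1|+\big||v_1|-|x_2|\big|-|x_2|^{2+1/\sigma}.$$
Along a trajectory, $r:=|x_2|$ is constant. For small $r>0$, a sufficiently fine zigzag $x_1$ with slopes $\pm r$ gives $J<0$. So $\bar x=0$ is not even a weak local minimum.

However, it is a local minimum of order $1+\sigma$ and any rank. Suppose $J[x]<0$ and $r\le1/2$. Then $r>0$, $\|x_1\|_1<r^{2+1/\sigma}$, and $\|\dot x_1\|_1\ge r/2$. An affine function of slope $\beta$ has $L^1$-norm at least $|\beta|/(4k^2)$ on $I_i$. Comparing $x_1$ with its affine interpolant on each cell and using (2.1), we get
$$\|\dot x_1\|_1\le4k\|x_1\|_1+5k^{-\sigma}[\dot x_1]_{\sigma,q}.$$
With $k=\lceil r^{-1/\sigma}\rceil$ this gives $1/2\le8r+5[\dot x_1]_{\sigma,q}$, which is impossible when $\|x\|_{1+\sigma,q}$ is small.

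## 3. Variational Tools and Uniform Corrections

For locally Lipschitzian functions, the limiting subdifferential has closed graph and is bounded by the local Lipschitz constant. It satisfies the sum rule $\partial(g+h)\subset\partial g+\partial h$. For scalar $h$ it satisfies the chain rule
$$\partial(g\circ h)(z)\subset\bigcup_{\mu\in\partial g(h(z))}\partial(\mu h)(z).$$
See [14, Chapters 8–10].

Put $d(x,v,t):=\mathrm{dist}(v,F(x,t))$. Under (H1), every $(u,w)\in\partial d(x,v,t)$ satisfies $|u|\le l$, $|w|\le1$, and

$$(3.1)\qquad |w|=1\ \text{ if } d(x,v,t)>0,\qquad (u,w)\in N((x,v);\mathrm{gph}F(\cdot,t))\ \text{ if } d(x,v,t)=0 .$$

This is standard (cf. [15]), and the reason is short. Let $(u,w)$ be a Fréchet subgradient at $(x,v)$, and let $v'\in F(x,t)$ be nearest to $v$. For $v''\in F(x'',t)$ we have $d(x'',v''+v-v',t)\le d(x,v,t)$. Hence $(u,w)$ is a Fréchet normal to the graph at $(x,v')$. If $v\ne v'$, then $d$ decreases at unit rate from $v$ towards $v'$, so $|w|=1$. Taking limits gives (3.1). The corresponding facts hold for $\mathrm{dist}(\cdot,\Omega)$.

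The only necessary condition that we import concerns unconstrained problems. It is a special case of the results in [11, 19]; see also [16, Section 7.3].

3.1. PROPOSITION. *Let $\psi$ be locally Lipschitzian. Let $L(x,v,t)$ be measurable in $t$, locally Lipschitzian in $(x,v)$, and Lipschitzian in $x$ with a constant independent of $(v,t)$. Assume $L\ge-C(1+|x|+|v|)$. If $y$ minimizes $\psi(e[x])+\int_0^1L(x,\dot x,t)dt$ over all arcs, with finite value, then there is an arc $p$ such that $(p(0),-p(1))\in\partial\psi(e[y])$ and, for a.e. $t$,*
$$\dot p(t)\in\mathrm{co}\{u\mid(u,p(t))\in\partial L(y(t),\dot y(t),t)\},$$
$$\dot y(t)\ \text{ minimizes }\ v\mapsto L(y(t),v,t)-\langle p(t),v\rangle .$$

Given a cost level $\nu\in\mathbf R$ and an endpoint shift $\zeta\in\mathbf R^{2n}$, define the *residual*

$$(3.2)\qquad \Psi[x]:=(J[x]-\nu)^++\mathrm{dist}(e[x]-\zeta,\Omega)+\operatorname*{ess\,sup}_t\,d(x(t),\dot x(t),t).$$

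Thus $\Psi[x]=0$ means that $x$ is a trajectory with $J[x]\le\nu$ and $e[x]\in\Omega+\zeta$.

The next result is proved by penalization, in the manner of [10, 12, 19]. Its essential feature is that the correction is small in $W^{1,\infty}$, while the arc being corrected need only be close to $\bar x$ in $W^{1,1}$.

3.2. THEOREM. *Assume* (H1), (H2), *and let the feasible arc $\bar x$ violate the refined Euler-Lagrange conditions. Then there is $K\ge1$ with the following property. For any $\nu$, $\zeta$, $r>0$ and any arc $x$ such that*
$$(3.3)\qquad \|x-\bar x\|_{1,1}+|\zeta|+r\le1/K,\qquad\Psi[x]\le r,$$
*there is an arc $y$ with $\Psi[y]=0$ and $\|y-x\|_{1,\infty}\le Kr$.*

*Proof.* Suppose not. For each integer $i\ge1$ choose $\nu,\zeta,r,x$ that satisfy (3.3) with $K=i^2$ but admit no such $y$. We omit the index $i$ until we pass to the limit. Define
$$G[y]:=(J[y]-\nu)^++\mathrm{dist}(e[y]-\zeta,\Omega)+\int_0^1d(y,\dot y,t)\,dt+\frac{|y(0)-x(0)|^2+\|\dot y-\dot x\|_2^2}{2ir}.$$
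This functional is nonnegative and lower semicontinuous on $W^{1,1}$, and $G[x]\le r$. By Ekeland's principle [8], there is an arc $y$ with $G[y]\le r$ that minimizes $G+i^{-1}\|\cdot-y\|_{1,1}$. Set $b:=(\dot y-\dot x)/(ir)$. The inequality $G[y]\le r$ gives

$$(3.4)\qquad \|y-x\|_\infty\le\|y-x\|_{1,1}\le2\sqrt i\,r,\qquad\|b\|_2\le\sqrt{2/i}.$$

To obtain a Bolza functional, introduce a scalar arc $z$ and replace $(J[y]-\nu)^+$ by
$$(\varphi(e[y])+z(1)-z(0)-\nu)^++\int_0^1|\dot z-f(y,\dot y,t)|\,dt .$$
This expression is at least $(J[y]-\nu)^+$, with equality when $\dot z=f(y,\dot y,t)$. So Proposition 3.1 applies to the resulting minimizing pair $(y,z)$.

The adjoint variable of $z$ is constant. By transversality it equals $-\lambda$, where $\lambda\in[0,1]$, and $\lambda=1$ if $J[y]>\nu$. By the calculus rules, the adjoint arc $p$ of $y$ satisfies

$$(3.5)\qquad (p(0),-p(1))\in\lambda\partial\varphi(e[y])+\partial\,\mathrm{dist}(e[y]-\zeta,\Omega)+3i^{-1/2}B$$

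and $\dot p(t)\in\mathrm{co}\,\Gamma_i(t)$ a.e., where

$$(3.6)\qquad \Gamma_i(t):=\{u\mid(u,p(t))\in\lambda\partial f(y,\dot y,t)+\partial d(y,\dot y,t)+\{0\}\times(b(t)+i^{-1}B)\}.$$

Hence $|\dot p|\le2l$, and $p$ is bounded independently of $i$. Since $\Gamma_i(t)$ is nonempty, $|b(t)|\le|p(t)|+l+2$ a.e. Thus $\|y-x\|_{1,\infty}\le Cir\le i^2r$ for large $i$. By the choice of the data,

$$(3.7)\qquad \Psi[y]>0\quad\text{for all large } i .$$

We claim that $\kappa:=\|p\|_\infty+l\lambda+1/i$ stays away from zero. Suppose that $\kappa\to0$ along a subsequence. Then eventually $\lambda<1$, so $J[y]\le\nu$. Also $e[y]-\zeta\in\Omega$ eventually, since otherwise the distance subgradient in (3.5) has norm one.

Next use the minimum condition of Proposition 3.1 with the test velocity $(v,f(y(t),v,t))$, where $v\in F(y(t),t)$ is nearest to $\dot x(t)$. It gives
$$\frac{|\dot y(t)-\dot x(t)|^2}{2ir}\le\frac{|v-\dot x(t)|^2}{2ir}+\kappa|v-\dot y(t)| .$$
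By (3.3) and (3.4), $|v-\dot x(t)|\le\beta ir$ with $\beta:=(1+2l)/\sqrt i$. Therefore $|b|^2\le\beta^2+2\kappa(|b|+\beta)$ a.e., and so $\|b\|_\infty\le\beta+2\kappa\to0$.

If $d(y,\dot y,t)>0$ on a set of positive measure, then (3.1) and (3.6) give $1\le\kappa+\|b\|_\infty$, which is false for large $i$. So $\Psi[y]=0$, contrary to (3.7). This proves the claim.

Now restore the index. By (3.3) and (3.4), $y_i\to\bar x$ in $W^{1,1}$ and $b_i\to0$ in $L^2$. Along a subsequence we have $\lambda_i\to\lambda$, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^2$, and $\dot y_i\to\dot{\bar x}$, $b_i\to0$ a.e. By the claim, $(\lambda,p)\ne0$.

For a.e. $t$ the sets $\Gamma_i(t)$ are uniformly bounded, and all their cluster points lie in the compact set
$$\Gamma(t):=\{u\mid(u,p(t))\in\lambda\partial f(\bar x,\dot{\bar x},t)+\partial d(\bar x,\dot{\bar x},t)\}.$$
Thus $\mathrm{dist}(\dot p_i(t),\mathrm{co}\,\Gamma(t))\to0$, and Mazur's theorem gives $\dot p(t)\in\mathrm{co}\,\Gamma(t)$ a.e. By (3.1) this implies (1.4). Passing to the limit in (3.5) gives (1.5). So $\bar x$ satisfies the refined conditions, a contradiction. $\square$

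## 4. Discrete Approximations in Fractional Sobolev Spaces

In this section $0<\sigma<1$ and $1\le q<\infty$ are fixed, and $[\cdot]$ stands for $[\cdot]_{\sigma,q}$. Given a step function $g$ on $[0,1]$, extend it to $\mathbf R$ by its first and last values and put
$$S_\omega g(t):=\frac1{2\omega}\int_{t-\omega}^{t+\omega}g(t')\,dt'\quad(\omega>0),\qquad S_0g:=g .$$
Note that $S_\omega g=g$ at distance greater than $\omega$ from the jumps of $g$.

4.1. LEMMA. (i) *Let $g$ be a step function with at most $k$ jumps and $|g|\le\alpha$. Then $[S_\omega g]\le C\alpha\omega^{-\sigma}$ for $\omega>0$. If $\sigma q<1$, then $[g]\le C\alpha k^\sigma$. Here $C$ depends only on $\sigma$ and $q$.*

(ii) *Let $v\in L^q$ with $[v]<\infty$, and let $Z\subset[0,1]$ have full measure. There are numbers $\varepsilon_k\to0$ and, for each grid of step $h=1/k$, points $t_i\in I_i\cap Z$ with the following properties. The step function $w$ equal to $v(t_i)$ on $I_i$, and its jumps $\delta_i$, satisfy*
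$$(4.1)\qquad \|w-v\|_q+\Big(h\sum_i|\delta_i|^q\Big)^{1/q}\le\varepsilon_kh^\sigma .$$
*Moreover, for each fixed $c\in(0,1/2]$, and also for $c=0$ when $\sigma q<1$,*
$$(4.2)\qquad \|S_{ch}w-v\|_q\le\varepsilon_kh^\sigma,\qquad[S_{ch}w-v]\to0\ \text{ as } k\to\infty .$$

*Proof.* Put $\Delta(g;z):=\int_0^{1-z}|g(t+z)-g(t)|^qdt$, so that
$$[g]^q=2\int_0^1\Delta(g;z)z^{-1-\sigma q}dz .$$

In (i), the function $S_\omega g$ is bounded by $\alpha$ and has Lipschitz constant at most $\alpha/\omega$. Hence
$$\Delta(S_\omega g;z)\le(2\alpha)^q\min\{1,z/\omega\}^q,\qquad\Delta(g;z)\le(2\alpha)^q\min\{1,kz\}.$$
Integration gives both estimates.

For (ii), let $a_k^q$ be the part of the double integral $[v]^q$ taken over $|t-t'|\le2h$. Then $a_k\to0$. Put $I_i^*:=I_i\cup I_{i+1}$, with $I_k^*:=I_k$. Choose $t_i\in I_i\cap Z$ at which the function $t'\mapsto\int_{I_i^*}|v(t)-v(t')|^qdt$ does not exceed its mean over $I_i$. Then
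$$\sum_i\int_{I_i^*}|v(t)-v(t_i)|^q\,dt\le h^{-1}(2h)^{1+\sigma q}a_k^q .$$
For $t\in I_{i+1}$ we have $|\delta_i|\le|v(t)-v(t_i)|+|v(t)-v(t_{i+1})|$. So (4.1) holds with $\varepsilon_k=Ca_k$.

Write $u:=S_{ch}w$. For $c>0$ it is obtained by replacing the jumps of $w$ with nonoverlapping linear pieces of length $2ch$. Thus $\|u-w\|_q^q\le h\sum|\delta_i|^q$, which gives the first part of (4.2). For $z\le h$,
$$\Delta(u;z)\le z^q(2ch)^{1-q}\sum_i|\delta_i|^q\quad(c>0),\qquad\Delta(u;z)\le z\sum_i|\delta_i|^q\quad(c=0).$$
Splitting the integral at $z=h$, we obtain in both cases
$$[u-v]^q\le C\Big(h^{1-\sigma q}\sum_i|\delta_i|^q+a_k^q+h^{-\sigma q}\|u-v\|_q^q\Big)\to0 .\qquad\square$$

We now prove the main approximation result.

4.2. THEOREM. *Assume* (H1), (H2), *and $0<\sigma<\gamma$. If $\sigma q\ge1$, assume also* (H3). *Let the feasible arc $\bar x\in W^{1+\sigma,q}$ violate the refined Euler-Lagrange conditions. Then for every $\varepsilon>0$ there is $\delta>0$ such that, whenever $|\zeta|+|\nu-J[\bar x]|\le\delta$, some trajectory $x$ satisfies*
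$$e[x]\in\Omega+\zeta,\qquad J[x]\le\nu,\qquad\|x-\bar x\|_{1+\sigma,q}<\varepsilon .$$

*Proof.* Take any sequence $(\nu_k,\zeta_k)$ with $|\zeta_k|+|\nu_k-J[\bar x]|\le k^{-\gamma}$. It suffices to construct, for all large $k$, arcs $x^k$ with zero residual (3.2) such that $x^k\to\bar x$ in $W^{1+\sigma,q}$. Put $h:=1/k$ and $\bar v:=\dot{\bar x}$. All constants below are independent of $k$ and of the iteration index $j$.

We treat two cases together. In *case A*, $\sigma q<1$, and we put $\pi(x,v,t):=v$. In *case B*, $\sigma q\ge1$, and $\pi$ is taken from (H3). In both cases $\pi$ satisfies (2.2), and $\pi(x,v,t)=v$ for $v\in F(x,t)$.

*Step 1: the parameters.* Take $K$ from Theorem 3.2. Fix an integer $M\ge6(n+2)$ with $M^{\gamma-\sigma}\ge4$. Let $C_0\ge1$ be the constant in (4.11) below, which depends only on $l,m,K$. Put
$$\theta:=M^{-\gamma},\qquad\eta:=\frac{\theta}{2C_0},\qquad k_j:=6kM^j .$$
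Set $\omega_j:=0$ in case A and $\omega_j:=\eta2^{-j}/(4k_j)$ in case B.

Apply Lemma 4.1(ii) to $\bar v$, with $Z$ the set on which $\bar v(t)\in F(\bar x(t),t)$. Denote the resulting step function by $w_0$. Put
$$r_j:=\theta^jr_0,\qquad r_0:=C_*(\varepsilon_kh^\sigma+h^\gamma),$$
where $C_*\ge2C_0/\theta$ will be fixed in Step 2. Then

$$(4.3)\qquad C_0(k_j^{-\gamma}+\eta r_j)\le r_{j+1},\qquad r_0k^\sigma\to0\ \text{ as } k\to\infty .$$

We construct step functions $w_j$, functions $u_j$, and arcs $x_j$ solving

$$(4.4)\qquad \dot x_j(t)=\pi(x_j(t),u_j(t),t).$$

Along with them we construct finite sets of nodes $D_j\supset\{0,1\}$ and exceptional sets $E_j\subset[0,1]$. They will have the following properties.

(a) The set $D_j$ has at most $k_j$ points, and $w_j$ is constant between consecutive nodes. The set $E_j$ is a union of closed, possibly degenerate, intervals with endpoints in $D_j$. Its measure is at most $\eta(1-2^{-j-1})$, and is zero in case A.

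(b) Almost everywhere outside $E_j$, one has $u_j=w_j$ and $|\dot x_j-w_j|\le r_j$.

(c) $\Psi[x_j]\le r_j$.

*Step 2: the initial arc.* Put $u_0:=S_{\omega_0}w_0$ and $x_0(0):=\bar x(0)$. Let $E_0$ be the closed $\omega_0$-neighborhood in $[0,1]$ of the grid of step $h$. Let $D_0$ consist of the grid points and their shifts by $\pm\omega_0$ that lie in $[0,1]$. Then (a) holds.

Since $\bar v=\pi(\bar x,\bar v,t)$, Gronwall's inequality and (4.2) give $\|x_0-\bar x\|_{1,1}\le C\varepsilon_kh^\sigma$. On $I_i$ we have $w_0\in F(\bar x(t_i),t_i)$, and hence $w_0=\pi(\bar x(t_i),w_0,t_i)$. It follows that

$$(4.5)\qquad d(x_0,w_0,t)+|\pi(x_0,w_0,t)-w_0|\le C(\varepsilon_kh^\sigma+h^\gamma).$$

In case B, (4.1) gives
$$\|u_0-w_0\|_\infty\le\max_i|\delta_i|\le\varepsilon_kh^{\sigma-1/q}\to0 .$$
So $d(x_0,u_0,t)\le\rho/2$ for large $k$, and $x_0$ is a trajectory. In case A, the last term of $\Psi[x_0]$ is bounded by (4.5). In both cases the first two terms of $\Psi[x_0]$ are at most $C\|x_0-\bar x\|_{1,1}+h^\gamma$. Thus (b) and (c) hold for $j=0$ once $C_*$ is large enough.

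*Step 3: correction and discretization.* Suppose that stage $j$ has been constructed. Theorem 3.2 provides an arc $y$ with

$$(4.6)\qquad \Psi[y]=0,\qquad\|y-x_j\|_{1,\infty}\le Kr_j .$$

The smallness condition in (3.3) is checked at the end of this step.

Add to $D_j$ the uniform grid of step $1/k_j$. This gives at most $2k_j$ nodes. Each open interval $I$ between consecutive nodes has length at most $1/k_j$, and it either lies in $E_j$ or is disjoint from $E_j$.

We define a sampling map $\tau:[0,1]\to[0,1]$. On $E_j$ put $\tau(t):=t$. Now let $I$ be disjoint from $E_j$. By (b) and (4.6), almost every $t'\in I$ satisfies

$$(4.7)\qquad \dot y(t')\in F(y(t'),t'),\qquad|\dot y(t')-w_j(t')|\le(K+1)r_j .$$

Put $Y(t):=(\dot y(t),f(y(t),\dot y(t),t))\in\mathbf R^{n+1}$. In finite dimensions, the mean of an integrable function lies in the convex hull of its values on any set of full measure. By Carathéodory's theorem, the mean of $Y$ over $I$ is therefore a convex combination of its values at $n+2$ points of $I$ satisfying (4.7). Split $I$ into subintervals proportional to the weights, and let $\tau$ equal the corresponding point on each subinterval.

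The functions $Y\circ\tau$ and $Y$ have the same integral over every $I$. Consequently

$$(4.8)\qquad |\tau(t)-t|\le\frac1{k_j},\qquad\int_0^1Y\circ\tau=\int_0^1Y,\qquad\Big|\int_0^t(\dot y\circ\tau-\dot y)\Big|\le\frac{2m}{k_j}.$$

Let $w_{j+1}$ equal $\dot y\circ\tau$ outside $E_j$ and $w_j$ on $E_j$. Put
$$g_{j+1}:=w_{j+1}-w_j,\qquad u_{j+1}:=u_j+S_{\omega_{j+1}}g_{j+1},\qquad x_{j+1}(0):=y(0),$$
and determine $x_{j+1}$ from (4.4). Since $w_j$ is constant on each $I$, (4.7) gives

$$(4.9)\qquad \|g_{j+1}\|_\infty\le(K+1)r_j .$$

Let $D'$ be the set of all nodes used so far. It contains the jumps of $g_{j+1}$ and has at most $2(n+2)k_j$ points. Define
$$D_{j+1}:=(D'+\{0,\pm\omega_{j+1}\})\cap[0,1],\qquad E_{j+1}:=E_j\cup\big((D'+[-\omega_{j+1},\omega_{j+1}])\cap[0,1]\big).$$
Then (a) holds for $j+1$, because $6(n+2)k_j\le k_{j+1}$ and $2\omega_{j+1}k_{j+1}\le\eta2^{-j-2}$.

Summing (4.6) and (4.9) over the completed stages and applying Gronwall's inequality to (4.4), we find
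$$\|u_{j+1}-u_0\|_\infty+\|x_{j+1}-x_0\|_{1,\infty}\le Cr_0 .$$
This has two consequences for all $k$ beyond a threshold independent of $j$. First, the smallness condition in (3.3) holds at every stage. Second, in case B we have $d(x_{j+1},u_{j+1},t)\le\rho$, so $x_{j+1}$ is a trajectory.

*Step 4: the new residual.* In this step the constants depend only on $l,m,K$. We claim that, almost everywhere,

$$(4.10)\qquad |\dot x_{j+1}(t)-\dot y(\tau(t))|\le l|x_{j+1}(t)-y(t)|+C\big(k_j^{-\gamma}+r_j\mathbf 1_{E_{j+1}}(t)\big).$$

If $t\notin E_j$, then
$$\dot y(\tau(t))=\pi(y(\tau(t)),w_{j+1}(t),\tau(t)),\qquad u_{j+1}(t)-w_{j+1}(t)=S_{\omega_{j+1}}g_{j+1}(t)-g_{j+1}(t).$$
The last difference is bounded by $2(K+1)r_j$ and vanishes outside $E_{j+1}$. So (4.10) follows from (2.2) for $\pi$ and from (4.8).

If $t\in E_j$, then $\tau(t)=t$. Compare both velocities with $\dot x_j=\pi(x_j,u_j,t)$. By (4.6) and (4.9), each of $|\dot y-\dot x_j|$, $|y-x_j|$ and $|u_{j+1}-u_j|$ is at most $(K+1)r_j$. This again gives (4.10).

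The measure of $E_{j+1}$ is at most $\eta$. Hence (4.8), (4.10) and Gronwall's inequality yield
$$\|x_{j+1}-y\|_\infty+\|\dot x_{j+1}-\dot y\circ\tau\|_1\le C(k_j^{-\gamma}+\eta r_j).$$
By (4.8), the integral cost of $y$ equals $\int_0^1f(y(\tau),\dot y(\tau),\tau)\,dt$. So $|J[x_{j+1}]-J[y]|$ and $|e[x_{j+1}]-e[y]|$ obey a bound of the same form. By (4.10), so does $|\dot x_{j+1}-w_{j+1}|$ outside $E_{j+1}$.

It remains to bound $d(x_{j+1},\dot x_{j+1},t)$. In case B it is zero. In case A we have $\dot x_{j+1}=\dot y(\tau)\in F(y(\tau),\tau)$ a.e., and (H1) gives the same bound once more. Since $\Psi[y]=0$, we conclude that

$$(4.11)\qquad \Psi[x_{j+1}]+\operatorname*{ess\,sup}_{t\notin E_{j+1}}|\dot x_{j+1}(t)-w_{j+1}(t)|\le C_0(k_j^{-\gamma}+\eta r_j).$$

By (4.3), properties (b) and (c) hold for $j+1$. This completes the induction.

*Step 5: convergence.* Apply Lemma 4.1(i) with (4.9), using its second estimate in case A and its first in case B. For $j\ge1$ we get
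$$\|u_j-u_{j-1}\|_\infty+[u_j-u_{j-1}]\le Cr_{j-1}(2^jk_j)^\sigma\le Cr_0k^\sigma(2^\sigma M^{\sigma-\gamma})^j\le Cr_0k^\sigma2^{-j}.$$
Thus $u_j$ converges uniformly to a function $u^k$ with
$$\|u^k-u_0\|_\infty+[u^k-u_0]\le Cr_0k^\sigma .$$
The initial values $x_j(0)$ converge by (4.6). So $x_j$ converges in $W^{1,\infty}$ to an arc $x^k$ with $\dot x^k=\pi(x^k,u^k,t)$. By (c), $\Psi[x^k]=0$.

Finally, let $k\to\infty$. By (4.2) and (4.3), $\|u^k-\bar v\|_q+[u^k-\bar v]\to0$. Also $x^k\to\bar x$ uniformly, and hence $\dot x^k\to\bar v$ in $L^q$. Moreover,
$$|\dot x^k(t)-\dot x^k(t')|\le l|u^k(t)-u^k(t')|+l(m+1)|t-t'|^\gamma .$$
After division by $|t-t'|^{\sigma+1/q}$, the right side converges in $L^q([0,1]^2)$, because $\sigma<\gamma$. The corresponding difference quotients of $\dot x^k$ converge in measure to those of $\bar v$. Vitali's theorem gives $[\dot x^k-\bar v]\to0$. $\square$

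## 5. Necessary Conditions below the Critical Order

5.1. THEOREM. *Assume* (H1), (H2), *and let $\bar x$ be a local minimum of order $s\ge1$ and rank $q\in[1,\infty)$ for* (P). *Suppose that either*

(i) $s<1+\min\{\gamma,1/q\}$, *or*

(ii) $s<1+\gamma$ *and* (H3) *holds.*

*Then $\bar x$ satisfies the refined Euler-Lagrange conditions* (1.4), (1.5).

*Proof.* Suppose not. Take $\zeta=0$ and $\nu=J[\bar x]-r$ with small $r>0$. For $s>1$, Theorem 4.2 gives feasible arcs of cost at most $\nu$ that approach $\bar x$ in $W^{s,q}$ as $r\to0$. For $s=1$, Theorem 3.2 with $x=\bar x$ does the same. This contradicts local minimality. $\square$

5.2. COROLLARY. *Assume* (H1)–(H3), *and let $0<\alpha<\beta\le\gamma$. Let $\bar x\in C^{1,\beta}$ be feasible and minimize $J$ among the feasible arcs in a $C^{1,\alpha}$-neighborhood of $\bar x$. Then $\bar x$ satisfies the refined Euler-Lagrange conditions.*

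*Proof.* Choose $\sigma<\beta$ and $q<\infty$ with $\sigma-1/q>\alpha$. Then $C^{1,\beta}\subset W^{1+\sigma,q}\subset C^{1,\alpha}$ with continuous embeddings [7], and Theorem 5.1(ii) applies. $\square$

The next result concerns boundary points of reachable sets; compare [12, Theorem 7.3].

5.3. COROLLARY. *Assume* (H1) *and either* (i) *or* (ii) *of Theorem 5.1. Let $A\subset\mathbf R^n$ be closed, and let $\bar x\in W^{s,q}$ be a trajectory with $\bar x(0)\in A$. Suppose that, for some $\varepsilon>0$, the point $\bar x(1)$ lies on the boundary of*
$$\{x(1)\mid x\text{ is a trajectory},\ x(0)\in A,\ \|x-\bar x\|_{s,q}<\varepsilon\}.$$
*Then some nonzero arc $p$ satisfies* (1.4) *with $\lambda=0$, and $p(0)\in N(\bar x(0);A)$.*

*Proof.* Add a scalar state $z$ with $\dot z=0$ and free endpoints. Take the cost $z(0)$ and the constraints $x(0)\in A$, $x(1)=\bar x(1)$. In the refined conditions at $(\bar x,0)$, the adjoint variable of $z$ is constant. It equals $\lambda$ at $t=0$ and vanishes at $t=1$. Hence $\lambda=0$, and these conditions reduce to the desired conclusion.

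If they fail, apply Theorem 4.2, or Theorem 3.2 when $s=1$, with shifts $\zeta$ of the final point. Every point near $\bar x(1)$ is then reached from $A$ within the $\varepsilon$-neighborhood. This contradicts the hypothesis. $\square$

## 6. Counterexamples at the Critical Order

We first record that Clarke's conditions impose no restriction on the order when the differential inclusion is inactive. The argument is the familiar one based on generalized directional derivatives; cf. [4, 5].

6.1. PROPOSITION. *Assume* (H1), (H2), *and let $\bar x$ be a local minimum of any order and rank. Suppose that, for some $\varepsilon>0$ and a.e. $t$, one has $v\in F(x,t)$ whenever $|x-\bar x(t)|+|v-\dot{\bar x}(t)|\le\varepsilon$. Then some arc $p$ satisfies* (1.6) *with $\lambda=1$, and*
$$(p(0),-p(1))\in\partial_C\varphi(e[\bar x])+N_C(e[\bar x];\Omega).$$

*Proof.* Let $y$ be a polynomial and let $\alpha>0$ be small. Add to $\bar x+\alpha y$ the affine function that moves its endpoints to a nearest point of $\Omega$. The resulting arc is feasible and close to $\bar x$ in $W^{s,q}$. Hence
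$$J[\bar x+\alpha y]+\Lambda\,\mathrm{dist}(e[\bar x+\alpha y],\Omega)\ge J[\bar x],$$
where $\Lambda$ depends only on $l$.

Put $\psi:=\varphi+\Lambda\,\mathrm{dist}(\cdot,\Omega)$. Dividing by $\alpha$ and using Fatou's lemma, we obtain
$$\psi^\circ(e[\bar x];e[y])+\int_0^1f^\circ(\bar x,\dot{\bar x},t;y,\dot y)\,dt\ge0,$$
where $\circ$ denotes Clarke's directional derivative. By density this holds for all arcs $y$. Apply Proposition 3.1 to this convex functional at $y=0$. The subdifferentials of $\psi^\circ$ and $f^\circ$ at zero are the convex sets $\partial_C\psi$ and $\partial_Cf$. The conclusion follows from $\partial_C\psi\subset\partial_C\varphi+N_C$. $\square$

The refinement, in contrast, is lost at order $1+\gamma$.

6.2. THEOREM. *For every $\gamma\in(0,1]$ there is a problem satisfying* (H1)–(H3), *with $n=1$, $F=[-1,1]$, $\Omega=\mathbf R^2$, linear $\varphi$, and $f$ convex in $v$, that has the following properties.*

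(i) *The arc $\bar x=0$ is a strict local minimum of every order $s\ge1+\gamma$ and every rank.*

(ii) *It violates the refined Euler-Lagrange conditions.*

(iii) *No nonzero pair $(\lambda,p)$ with $\lambda\ge0$ satisfies* (1.5) *and the Hamiltonian inclusion $(-\dot p,\dot{\bar x})\in\partial_CH_\lambda(\bar x,p,t)$, where $H_\lambda(x,p,t):=\max_{v\in F}\{pv-\lambda f(x,v,t)\}$.*

*Proof.* Take a smooth function $\chi:\mathbf R\to[0,1]$ that equals one on $[1/2,1]$, vanishes outside $(1/4,2)$, and satisfies $|\chi'|\le5$. Put $\kappa:=10^{-3}$, $c:=\kappa/8$, and $k_j:=\lceil2^{j/\gamma}\rceil$. Define

$$(6.1)\qquad a(x,t):=\kappa\sum_{j=1}^\infty2^{-j}\chi(2^j|x|)\cos(2\pi k_jt).$$

For each $x$, at most three terms are nonzero, and these have $2^{-j}<4|x|$. Hence

$$(6.2)\qquad |a(x,t)|\le8\kappa|x|,\qquad|a(x,t)-a(x',t)|\le15\kappa|x-x'| .$$

Since $2^{-j}k_j^\gamma\le2$, the function $a$ is $\gamma$-Hölder in $t$, uniformly in $x$. The problem is to minimize

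$$(6.3)\qquad J[x]:=-\frac c2\,x(1)+\int_0^1|\dot x(t)-a(x(t),t)|\,dt\quad\text{subject to}\quad|\dot x(t)|\le1 .$$

It satisfies (H1)–(H3).

Denote the integral in (6.3) by $D$, and put $X:=\|x\|_\infty$. We claim that, for $0<X\le1/2$ and $0<\sigma\le\gamma$,

$$(6.4)\qquad\text{either}\quad D\ge cX\quad\text{or}\quad[\dot x]_{\sigma,q}\ge cX^{1-\sigma/\gamma}.$$

Suppose $D<cX$. By (6.2), $\|\dot x\|_1\le(c+8\kappa)X$. Let $x_*$ be a value of $x$ with $|x_*|=X$. Then
$$|a(x(t),t)-a(x_*,t)|\le15\kappa(c+8\kappa)X\le\kappa X/8 .$$

Choose $j\ge1$ with $2^{-j-1}<X\le2^{-j}$. The function $a(x_*,\cdot)$ is a trigonometric polynomial, and its coefficient of $\cos(2\pi k_jt)$ is $\kappa2^{-j}\ge\kappa X$. Therefore
$$\int_0^1\dot x(t)\cos(2\pi k_jt)\,dt\ge\frac{\kappa X}2-\frac{\kappa X}8-D\ge\frac{\kappa X}4 .$$
The cosine has mean zero on every cell of the grid of step $1/k_j$. By (2.1), the same integral is at most $k_j^{-\sigma}[\dot x]_{\sigma,q}$. Since $k_j\ge(2X)^{-1/\gamma}$, we get
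$$[\dot x]_{\sigma,q}\ge\frac{\kappa X}4(2X)^{-\sigma/\gamma}\ge cX^{1-\sigma/\gamma}.$$
This proves (6.4).

Take $\sigma=\gamma$ in (6.4). If $0<\|x\|_{1+\gamma,q}<c$, the second alternative is excluded. Hence $J[x]\ge cX/2>0=J[0]$. This proves (i) for $s=1+\gamma$, and the higher orders follow by embedding.

For (ii), note that the normal cone in (1.4) is $\{0\}$. By (6.2) and the chain rule, every $(u,w)\in\partial f(x,v,t)$ satisfies $|u|\le15\kappa|w|$. Thus (1.4) implies

$$(6.5)\qquad |\dot p(t)|\le15\kappa|p(t)|\quad\text{a.e.}$$

Condition (1.5) reads $p(0)=0$, $p(1)=\lambda c/2$. Gronwall's inequality gives $p\equiv0$, and then $\lambda=0$.

For (iii), suppose first that $\lambda>0$. For $|p|<\lambda$ and $x$ near zero we have $H_\lambda(x,p,t)=pa(x,t)$. So (6.5) holds as long as $|p(t)|<\lambda$. Since $p(0)=0$, this forces $p\equiv0$, contrary to $p(1)=\lambda c/2$. If $\lambda=0$, then $H_0=|p|$, so $\dot p=0$ and again $p\equiv0$. $\square$

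By Proposition 6.1, the zero arc in (6.3) does satisfy Clarke's Euler-Lagrange conditions.

6.3. *Remark.* For $0<\sigma<\gamma$, estimate (6.4) gives
$$J[x]-J[0]\ge-C\|x\|_{1+\sigma,q}^{\gamma/(\gamma-\sigma)}\quad\text{when }\|x\|_{1+\sigma,q}\le1/2 .$$
The exponent exceeds one, so zero is a Fréchet subgradient of $J$ at $\bar x=0$ in $W^{1+\sigma,q}$. Moreover, the exponent tends to infinity as $\sigma\uparrow\gamma$. Theorem 5.1 nevertheless detects that $\bar x$ is not a local minimum in these spaces.

6.4. *Remark.* Given any $s>1$, one may apply Theorem 6.2 with $\gamma\le s-1$. So continuity of the data in time, without a quantitative modulus, permits no order above one. The bound on $\partial f$ used for (6.5) holds at every $(x,v,t)$. The failure therefore persists if the subdifferential is enlarged by limits in $t$, as in hypothesis (H6) of [12].

Without (H3), the rank imposes a second restriction. It arises when branches of $F$ meet along $\bar x$ but separate along nearby arcs.

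6.5. THEOREM. *There is a problem with $n=2$, $f=0$, $\Omega=\mathbf R^4$, and at most two points in each $F(x,t)$, that satisfies* (H1), (H2) *with $\gamma=1$ and has the following property. A polynomial arc is a local minimum of every rank $q$ and every order $s\ge1+1/q$, but violates the refined Euler-Lagrange conditions.*

*Proof.* Minimize $x_1(1)$ for
$$F(x,t):=\big\{\big(0,\pm(\min\{|x_1|,1\}+|t-\tfrac12|)\big)\big\},\qquad\bar x(t):=\big(0,\tfrac12(t^2-t)\big).$$
Along any trajectory, $x_1$ is constant. Let $x\in W^{1+1/q,q}$ be a trajectory with $x_1\ne0$. Then $|\dot x_2|$ is bounded away from zero.

We show that $\dot x_2$ has constant sign. For $q=1$ this follows from continuity. For $q>1$, the function $v:=\mathrm{sign}\,\dot x_2$ is a Lipschitzian function of $\dot x_2$, so $[v]_{1/q,q}<\infty$. Such integer-valued functions are known to be constant, and this also follows from (4.1). Indeed, the step approximations of $v$ take the values $\pm1$ and have jumps of size at most $\varepsilon_k$. They are therefore constant for large $k$, and so is their limit $v$.

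Since $\dot{\bar x}_2=t-\frac12$, the functions $\dot x_2$ and $\dot{\bar x}_2$ have opposite signs on one half of the interval. This gives $\|\dot x-\dot{\bar x}\|_1\ge1/4$. So every trajectory with $\|x-\bar x\|_{1+1/q,q}<1/4$ has $x_1=0$, and $\bar x$ is a local minimum of the stated orders.

The mapping $F$ is Lipschitzian in $x$ with constant one. By the coderivative estimate [12, Corollary 4.14], inclusion (1.4) implies $|\dot p|\le|p|$. Condition (1.5) gives $p(0)=0$ and $-p(1)=(\lambda,0)$. Thus $p\equiv0$ and $\lambda=0$. $\square$

The last example satisfies (H1), (H2) for every $\gamma\le1$. Combining Theorems 5.1, 6.2 and 6.5, we obtain the exact ranges.

6.6. THEOREM. *Fix $\gamma\in(0,1]$, $q\in[1,\infty)$, and $s\ge1$.*

(i) *The refined Euler-Lagrange conditions hold at every local minimum of order $s$ and rank $q$ of every problem satisfying* (H1), (H2), *in every dimension, if and only if*
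$$s<1+\min\{\gamma,1/q\}.$$

(ii) *For the class of problems satisfying* (H1)–(H3), *the same assertion holds if and only if*
$$s<1+\gamma .$$
*This range is unchanged if the class is restricted to convex-valued $F$ and integrands convex in the velocity.*

6.7. *Remark.* The ranges in Corollary 5.3 are exact as well. For $s\ge1+\gamma$, take $F(x,t)=\{a(x,t)\}$ from (6.1) and $A=\mathbf R$. By (6.4), zero is the only trajectory in a $W^{s,q}$-neighborhood of zero. For $s\ge1+1/q$, take the inclusion of Theorem 6.5 and $A=\mathbf R^2$. All nearby trajectories then end on the line $x_1=0$. In both cases $\bar x(1)$ is a boundary point, while $p(0)=0$ and $|\dot p|\le C|p|$ force $p\equiv0$.
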